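\documentclass[letterpaper,10pt,journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{defi}{Definition}
\newtheorem{ass}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Ep}[1]{\E\left[#1\right]}
\newcommand{\lr}{\lambda_r}
\newcommand{\lc}{\lambda_c}
\newcommand{\lp}{\lambda_p}
\newcommand{\Tji}{T_{j\to i}}
\newcommand{\Fji}{F^{t}_{j\to i}}
\newcommand{\dd}{\mathrm{d}}

\title{A Short Proof of the Performance Limit for\\
Average Consensus in Open Multi-Agent\\ Systems of Fixed Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Monnoyer de Galland and Hendrickx proved a lower bound on the mean squared
error of every averaging algorithm in an open multi-agent system of fixed size.
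In their model, agents carry i.i.d.\ values of finite variance, are replaced
according to independent Poisson clocks of a common rate, and communicate at
discrete times that are independent of the values and of the replacements.
We give a short, self-contained proof of this bound.
We compare an execution with a copy in which all arrivals posterior to an
agent's latest information are drawn again.
The agent returns the same estimate in both, and the bound follows by counting
the positions that are held by different agents in the two executions.
The argument uses no optimal algorithm and needs no density for the age of
information.
We then recover the known bounds for all-to-one and pairwise interactions.
For uniform pairwise interactions, we also give an elementary two-sided
estimate of the steady-state bound.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
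\section{Introduction}

Computing an average is a basic task for a network of agents, and a subroutine
of many methods for estimation, coordination and optimization.
In an \emph{open} system, agents come and go while the computation runs.
The average then keeps moving, and a message may describe an agent that has
already left.
Some error is unavoidable, and one would like to know how much.

Monnoyer de Galland and Hendrickx~\cite{MH23} answered this question for $N$
agents with i.i.d.\ values of variance $\sigma^2$, each replaced at the rings of
its own Poisson clock of rate $\lr$, when values, clocks and communications are
independent.
If the latest information that an agent holds about another has age $T$, then
the latter contributes $(1-e^{-2\lr T})\sigma^2/N^2$, averaged over $T$, to a
mean squared error that no algorithm can beat.

This note starts from the observation that $e^{-2\lr T}$ is the probability that
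\emph{two} independent replacement clocks stay silent during a time $T$.
This suggests running the system twice, and doing so reduces the theorem to a
count.

\subsection{State of the art}

Much of the work on open systems concerns particular algorithms.
Examples are pairwise gossip under random arrivals and departures~\cite{HM17},
dynamic consensus~\cite{FF19}, consensus on graphs sampled from
graphons~\cite{VH25}, and quantized averaging~\cite{HJR26}.

A bound valid for all algorithms first appeared in~\cite{MH19}, for pairwise
interactions in steady state.
It was extended to all times and to general interaction models in
\cite[Theorem~1]{MH23}; see also the thesis~\cite{M22}.
The proofs in \cite{MH19,MH23}, the only ones we know, share one plan.
They identify the conditional expectation of the average as the optimal
estimate, split its error into one term per agent, and evaluate each term from
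the posterior probability of a replacement.
In~\cite{MH23} this takes Propositions~1--3, a lemma on estimating a mixture of
two random variables (Lemma~4), and two lemmas on what an agent can infer from
its information (Lemmas~2 and~3), which are justified informally.

Related quantities arise in the study of the age of information.
An error of the form $1-e^{-2\lambda T}$ occurs in the remote estimation of an
Ornstein--Uhlenbeck process~\cite[Lemma~4]{OS19}, and harmonic sums govern the
age under gossip on a complete graph without replacements~\cite{Y21}.

\subsection{Contribution}

We prove \cite[Theorem~1]{MH23} by a different route, which dispenses with the
six statements listed above.
There is a single lemma, which is deterministic and is proved by induction on
the events: changing the arrivals that come after an agent's latest information
does not change what it knows (Section~\ref{sec:ksets}).
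We resample those arrivals and count the positions whose occupant differs
(Section~\ref{sec:general}).
No estimator or posterior distribution is computed, and the only error we
evaluate is the variance of a sum of independent values.
The absolute continuity of the age distribution, assumed in~\cite{MH23}, is not
needed.

Section~\ref{sec:inst}, which plays no role in that proof, recovers the two
instantiations given in~\cite{MH23}.
For uniform pairwise interactions, a balance equation replaces the matrix
expansion of \cite[Appendix~B]{MH23} and gives an estimate valid at all positive
rates.

The model, the theorem and its two instantiations are due to
\cite{MH19,MH23}, and our tools are classical.
Indistinguishable executions are a standard source of lower bounds in
distributed computing~\cite{AE14}.
Measuring a variance against a resampled copy is familiar from the Efron--Stein
inequality~\cite{ES81,S86}.
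Our lemma is a stopping-set property, and Poisson processes are known to be
Markov with respect to stopping sets~\cite{Z99}, \cite[Appendix]{LPY21}.
We do not invoke these results: as in the textbook treatment of discrete
stopping times, we simply sum over finitely many deterministic times.
Our contribution is to combine these ideas into a proof of the bound.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Notations}

Probabilities and expectations are written $P$ and $\E$.
Values and knowledge sets are right-continuous in time, and $s^-$ refers to the
state just before time $s$.
We set $\max\emptyset=-\infty$, and $e^{-cs}=0$ for $s=\infty$ and any $c\geq0$.
The identity matrix is $I$ and the first basis vector is $\mathbf e_1$.
Statements of~\cite{MH23} are numbered as in its arXiv version.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
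\section{Problem statement}

\subsection{System description}

We use the model of~\cite{MH23}.
There are $N$ labels, each held by one agent at a time.
An \emph{arrival} takes place at label $j$ at time $0$, and again whenever the
agent holding $j$ is replaced.
Each agent brings a value that it keeps until it leaves, and $x_j(t)$ is the
value of the agent holding $j$ at time $t$.

An \emph{exchange} $k\to j$ is a message from label $k$ to label $j$.
The list of all exchanges, with their times, is the \emph{schedule}.
Exchanges occur at discrete times: these times are positive, and finitely many
lie in each bounded interval.
An \emph{execution} consists of a schedule and of the times and values of the
arrivals at all labels.

\begin{ass}
\label{ass:main}
Replacements at each label form a Poisson process of rate $\lr$.
The values are i.i.d., with mean $0$ and variance $\sigma^2<\infty$.
The schedule, the $N$ Poisson processes and the values are mutually independent.
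\end{ass}

This is \cite[Assumption~1]{MH23}, together with the hypothesis made there on
the values.
The law of the schedule, called the \emph{interaction model}, is arbitrary.
An arrival coincides with an exchange with probability zero, and we discard the
executions where this happens.

\subsection{Objective}

The agent holding label $i$ maintains an estimate $y_i(t)$ of
$\bar x(t)=\frac1N\sum_j x_j(t)$.
We seek a lower bound on the expectation of
\begin{equation}
C(t)=\frac1N\sum_{i=1}^N\big(\bar x(t)-y_i(t)\big)^2 .
\end{equation}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Knowledge sets}
\label{sec:ksets}

\subsection{Definitions}

The next two notions are taken from~\cite{MH19,MH23}.
A \emph{record} $(x,k,s)$ states that label $k$ had value $x$ at the date $s$.

\begin{defi}[Knowledge set]
\label{def:kset}
At an arrival at label $j$ at time $s$, the set $\omega_j(s)$ is reset to
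$\{(x_j(s),j,s)\}$.
At an exchange $k\to j$ at time $s$, it is enlarged by the message
\begin{equation}
\label{eq:message}
\omega_k(s^-)\cup\big\{(x_k(s),k,s),\,(k\to j,s)\big\}.
\end{equation}
It does not change otherwise.
In the variant \emph{with inheritance}, a replacement adds the record
$(x_j(s),j,s)$ and erases nothing.
\end{defi}

An \emph{algorithm} specifies each $y_i(t)$ as a measurable function of
$\omega_i(t)$.
This function may depend on $i$, $t$, $N$, $\lr$, the law of the values and the
interaction model, so all of these may be known to the agents.

\begin{defi}[Age of information]
\label{def:age}
Fix a label $i$ and a time $t$. Let $\tau_i=t$ and, for $j\neq i$,
\begin{equation}
\tau_j=\max\big\{s:(x_j(s),j,s)\in\omega_i(t)\big\}.
\end{equation}
The age of the information that $i$ holds about $j$ is $\Tji(t)=t-\tau_j$, which
lies in $[0,t]\cup\{\infty\}$.
\end{defi}

The convention $T_{i\to i}=0$ says that an agent knows its own value.
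It is explicit in~\cite{MH19}, and it accounts for the factor $N-1$ in
\cite[Corollary~1]{MH23}.

The vector $\tau=(\tau_1,\dots,\tau_N)$ depends on the schedule and the arrival
times, but not on the values.
For a given schedule, it has finitely many possible values.
Indeed, every message sent by $j$ contains a record dated at the time of
sending, so for $j\ne i$ the date $\tau_j$ is an exchange time or $-\infty$.

\subsection{Indistinguishable executions}

Since replacements erase memory, $\tau$ is in general not independent of them.
The following lemma is all we need to know about this dependence.

\begin{lem}
\label{lem:same}
Fix $i$, $t$ and a vector $u$.
Consider two executions with the same schedule and, at each label $j$, the same
arrivals (times and values) at times $s\leq u_j$.
If $\tau=u$ in one of them, then $\omega_i(t)$ is the same in both.
In particular, $\tau=u$ in both.
\end{lem}

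\begin{proof}
Call a record $(x,k,s)$ \emph{late} if $s>u_k$.
Say that two sets \emph{match} if they are equal or if each contains a late
record.
Matching is preserved by taking unions.
With primes marking the second execution, we show by induction on the event
times that $\omega_j(s)$ and $\omega_j'(s)$ match whenever $0\leq s\leq u_j$.

Up to time $u_j$, label $j$ undergoes the same events in both executions.
At an arrival, both sets are reset to, or enlarged by, the same singleton.
At an exchange $k\to j$ at time $s$, the two messages \eqref{eq:message} match.
Indeed, if $s>u_k$, each contains a late record about $k$.
If $s\leq u_k$, then $x_k(s)=x_k'(s)$, and $\omega_k(s^-)$ matches
$\omega_k'(s^-)$ by induction.

Now $u_i=\tau_i=t$, so $\omega_i(t)$ and $\omega_i'(t)$ match.
The one for which $\tau=u$ has no late record, so they are equal.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
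\section{General lower bound}
\label{sec:general}

Let $\Fji(s)=P[\Tji(t)\leq s]$, called the pseudo-CDF of the age in~\cite{MH23}.

\begin{thm}[Monnoyer de Galland and Hendrickx]
\label{thm:main}
Under Assumption~\ref{ass:main}, with or without inheritance, every algorithm
satisfies, for all $i$ and all $t\geq0$,
\begin{equation}
\label{eq:single}
\Ep{\big(\bar x(t)-y_i(t)\big)^2}
\geq\frac{\sigma^2}{N^2}\sum_{j=1}^N\Ep{1-e^{-2\lr\Tji(t)}}.
\end{equation}
Consequently,
\begin{equation}
\label{eq:main}
\Ep{C(t)}\geq\frac{\sigma^2}{N^3}\sum_{i,j=1}^N
\Big(1-\int_{[0,t]}e^{-2\lr s}\,\dd\Fji(s)\Big).
\end{equation}
\end{thm}

The terms $j=i$ vanish.
When the other ages have densities, writing
$\dd\Fji(s)=f^t_{j\to i}(s)\,\dd s$ in \eqref{eq:main} gives
\cite[Theorem~1]{MH23}.
As $1-e^{-2\lr s}$ is nondecreasing in $s$, any age may also be replaced by a
stochastically smaller one.
The symmetric case is immediate.

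\begin{cor}
\label{cor:sym}
Suppose in addition that $\Fji(s)=F(s)$ for all $j\neq i$ and $0\leq s\leq t$.
Then $\Ep{C(t)}\geq\frac{N-1}{N^2}\sigma^2L(t)$, where
\begin{equation}
\label{eq:L}
L(t)=1-\int_{[0,t]}e^{-2\lr s}\,\dd F(s).
\end{equation}
\end{cor}

We first construct the second execution, and then prove the theorem.

\subsection{Resampled execution}

Fix $i$ and $t$, and write $\bar x=\bar x(t)$ and $y=y_i(t)$.
The schedule is independent of the arrivals, so it is enough to prove
\eqref{eq:single} for a fixed schedule and then to average.
We thus fix the schedule, and one of the finitely many possible values $u$ of
$\tau$.

Split the arrivals, with their times and values, into two parts.
The \emph{kept} part $K$ consists, for each $j$, of the arrivals at $j$ at times
$s\leq u_j$; there are none if $u_j=-\infty$.
The other arrivals form the part $R$.
Since $u$ is deterministic and Poisson processes have independent increments,
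$K$ and $R$ are independent.
Let $R'$ be a copy of $R$, independent of $(K,R)$.
We compare the execution $(K,R)$ with the execution $(K,R')$, whose quantities
are marked by primes.

\subsection{Counting argument}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume that $\E[(\bar x-y)^2]$ is finite.
Let $\chi$ be the indicator of the event $\tau=u$.
By Lemma~\ref{lem:same}, $\chi$ is a function of $K$ alone, and $y=y'$ when
$\chi=1$.
The errors $Z=\chi\,(\bar x-y)$ and $Z'=\chi\,(\bar x'-y')$ are therefore i.i.d.\
given $K$, and the estimate cancels in their difference.
Hence
\begin{align}
\Ep{\chi\,(\bar x-\bar x')^2}&=\Ep{(Z-Z')^2}\nonumber\\
&=2\,\E[Z^2]-2\,\Ep{\E[Z|K]^2}\leq2\,\E[Z^2].
\label{eq:twin}
\end{align}

Let $D$ be the number of labels held at time $t$ by different agents in the two
executions.
The arrival times in $K$, $R$ and $R'$ determine $\chi$ and $D$.
Given these times, $N(\bar x-\bar x')$ is a sum of $D$ independent terms, each
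the difference of two i.i.d.\ values.
Thus
\begin{equation}
\label{eq:count}
\Ep{\chi\,(\bar x-\bar x')^2}=\frac{2\sigma^2}{N^2}\,\E[\chi D].
\end{equation}

Label $j$ is held by the same agent in both executions exactly when $u_j\geq0$
and neither of its two clocks rings in $(u_j,t]$.
This event is independent of $K$, hence of $\chi$, and has probability
$e^{-2\lr(t-u_j)}$.
So \eqref{eq:twin} and \eqref{eq:count} give
\begin{equation*}
\Ep{\chi\,(\bar x-y)^2}\geq
\frac{\sigma^2}{N^2}\,P[\tau=u]\sum_{j=1}^N\big(1-e^{-2\lr(t-u_j)}\big).
\end{equation*}
Summing over $u$ yields \eqref{eq:single}, and averaging over $i$ yields
\eqref{eq:main}.
\end{proof}

\begin{remark}
\label{rem:tight}
The same proof shows that the bound is attained.
Its only inequality is \eqref{eq:twin}, which is an equality when $\E[Z|K]=0$.
Since $\E[x_j(t)|K]$ equals $e^{-\lr(t-u_j)}x_j(u_j)$ if $u_j\geq0$, and $0$
otherwise, this holds for
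\begin{equation*}
y_i(t)=\frac1N\sum_{j:\,\tau_j\geq0}e^{-\lr(t-\tau_j)}x_j(\tau_j),
\end{equation*}
which is the optimal estimate found in~\cite{MH19,MH23}.
\end{remark}

\begin{remark}
Because the schedule was fixed, the bound still holds if the agents know the
entire schedule.
It also holds for algorithms using random seeds that are independent of the
execution, as these can be fixed in the same way.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Instantiations of the bound}
\label{sec:inst}

We now apply Corollary~\ref{cor:sym} to the two models of~\cite{MH23}, with
$N\geq2$ and all rates positive.
In both cases we follow the computation of $F$ given there.

\subsection{Ping updates}

Here memory is inherited, and each label receives a message from all the others
at the rings of a Poisson clock of rate $\lp$.
For $j\neq i$, the age $\Tji(t)$ is the time elapsed since the last ring at $i$,
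and is infinite if there was none.
Thus $F(s)=1-e^{-\lp s}$ and
\begin{equation}
L(t)=\frac{2\lr+\lp e^{-(\lp+2\lr)t}}{\lp+2\lr},
\end{equation}
which gives \cite[Theorem~2]{MH23}.

\subsection{Pairwise interactions}

In the Gossip model, memory is erased at replacements.
Each pair of labels exchanges messages in both directions at the rings of its own
independent Poisson clock of rate $\lc/(N-1)$.

Fix $j$ and $0\le s\leq t$.
Call a label \emph{informed} if it is $j$, or if it holds a record about $j$ dated
$t-s$ or later.
From time $t-s$ on, the number of informed labels is a birth--death chain
started at $1$.
It moves from $k$ to $k+1$ at rate $b_k=\lc k(N-k)/(N-1)$, and from $k$ to $k-1$
at rate $(k-1)\lr$.
Let $A$ be its rate matrix, acting on column vectors of probabilities, and let
$w_k=(k-1)/(N-1)$.
By symmetry among the labels other than $j$, we have
$F(s)=w^Te^{As}\mathbf e_1$.
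The eigenvalues of $A$ have nonpositive real parts, so $B=A-2\lr I$ is invertible
and
\begin{equation}
L(t)=1-w^TAB^{-1}\big(e^{Bt}-I\big)\mathbf e_1,
\end{equation}
which gives \cite[Theorem~3]{MH23}.
The limit $L(\infty)$ satisfies the following estimate, proved in the Appendix.

\begin{prop}
\label{prop:gossip}
Consider the Gossip model under Assumption~\ref{ass:main}, with $N\geq2$ and
$\lc,\lr>0$.
Let $\rho=\lc/\lr$ and $h=1+2\sum_{k=1}^{N-1}1/k$. Then
\begin{equation}
\label{eq:gossip}
\frac{h}{\rho+h}\leq L(\infty)\leq\frac h\rho .
\end{equation}
In particular, every algorithm satisfies, for all $t\geq0$,
\begin{equation}
\Ep{C(t)}\geq\frac{N-1}{N^2}\,\frac{h}{\rho+h}\,\sigma^2 .
\end{equation}
\end{prop}

It follows that $L(\infty)$ is within $h^2/\rho^2$ of $h/\rho$.
This recovers, with an explicit remainder, the expansion for large $\rho$ that is
derived in \cite[Appendix~B]{MH23}, where $h$ appears in an equivalent form.

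%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}

Under Assumption~\ref{ass:main}, the smallest mean squared error available to an
agent has a simple meaning.
It is $\sigma^2/N^2$ times the expected number of labels whose occupant changes
when the arrivals posterior to the agent's latest information are drawn again.
The proof relies on the number of labels being fixed and on the schedule being
independent of the arrivals.
It does not cover systems of variable size, or communications triggered by
values or replacements, where silence can itself carry information.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\appendix
\subsection{Proof of Proposition~\ref{prop:gossip}}

\begin{proof}
Consider the probability vector
\begin{equation*}
\pi=\int_0^\infty2\lr e^{-2\lr s}e^{As}\mathbf e_1\,\dd s .
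\end{equation*}
Integration by parts gives $L(\infty)=1-w^T\pi$ and
$A\pi=2\lr(\pi-\mathbf e_1)$.
For $1\leq k<N$, adding the entries of index $l>k$ in the second identity gives
the balance equation
\begin{equation*}
b_k\pi_k=k\lr\pi_{k+1}+2\lr\sum_{l>k}\pi_l .
\end{equation*}
Divide by $k\lr$ and sum over $k$.
Since $b_k/(k\lr)=\rho(1-w_k)$ and $w_N=1$, we obtain
\begin{equation*}
\rho L(\infty)=\sum_{l=1}^Ng_l\pi_l,
\end{equation*}
where $g_1=0$ and $g_l=1+2\sum_{k=1}^{l-1}1/k$ for $l\geq2$.
The increments $3,\frac22,\frac23,\dots$ of $g$ are positive and decreasing, and
$g_N=h$.
So $g$ lies between its chord and its last value: $hw_l\leq g_l\leq h$.
Therefore
\begin{equation*}
h\big(1-L(\infty)\big)\leq\rho L(\infty)\leq h,
\end{equation*}
which is \eqref{eq:gossip}.
The last claim follows from Corollary~\ref{cor:sym}, because \eqref{eq:L} shows
that $L(t)\geq L(\infty)$.
\end{proof}

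\end{document}
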